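# Optimality and Convergence Analysis of a Smoothing Neural Network for Pseudoconvex-Plus-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, and Zhu proposed a one-layer smoothing neural network for minimizing $\Theta+\lambda h$ on a compact convex feasible set, where $\Theta$ is continuously differentiable and pseudoconvex and $h$ is convex. They stated that the network always approaches the optimal set. This is false in general, because the sum need not be pseudoconvex. We determine when it is true, for the same network and without any constraint qualification. For every weight $\lambda>0$ and every admissible parameter schedule, the objective values converge and all accumulation points are globally Pareto optimal for $(\Theta,h)$. For all but countably many $\lambda$, the network approaches the optimal set from all initial times and states, under all admissible schedules, if and only if every local minimizer is global. Outside a countable set of weights, if $\Theta$ is also strictly quasiconvex on the feasible set, then every trajectory converges to a single point, whether or not nonglobal local minimizers exist. Examples show that the exceptional weights cannot be dropped from either statement.

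## 1. Introduction

Many regularized models combine a smooth pseudoconvex loss with a nonsmooth convex term. Motivated by the hot-pressing of medium density fibreboard, Li, Liu, and Zhu [1] studied the objective
$$\Theta(x)+\gamma\|x\|_1+\sigma|e^Tx|$$
under box constraints and convex inequality constraints. Their network is a differential equation built from a projection, a smoothed penalty, and a vanishing weight on the objective. Their main result, [1, Theorem 10], states that every trajectory approaches the optimal set.

The proof relies on [1, Lemma 5(i)], according to which the smoothed objective is pseudoconvex. Adding a convex function does not preserve pseudoconvexity, and the theorem already fails for a Gaussian plus $|x|$ (Example 17). The argument in [1] therefore needs the extra hypothesis that the whole objective is pseudoconvex.

The same hypothesis underlies the global optimality theorems for related one-layer networks. These treat linear and bound constraints [2], general convex constraints [3, 4], and quasiconvex constraints [5]. For general nonconvex objectives, the networks in [6, 7] approach stationary points under Slater-type assumptions, and convergence to one point has been obtained from a Łojasiewicz inequality [8]. Vanishing weights on a convex objective are studied in [9, 10]. Global search methods such as [11] place an additional random search on top of local networks.

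In this paper the network of [1] is left unchanged, and the hypothesis on the sum is removed. We write the objective as $\Theta+\lambda h$. The feasible set is compact and convex, $\Theta$ is $C^1$ and pseudoconvex near it, and $h$ is convex. The schedules are those of Definition 10, which include the schedule of [1]. We prove the following.

1. For every $\lambda>0$, the objective values converge, and every accumulation point is stationary and globally Pareto optimal for $(\Theta,h)$. This contains the valid form of [1, Theorem 10] (Theorem 14).
2. For all but countably many $\lambda$, the trajectory approaches one convex set of Pareto optimal points. It converges to a point if $\Theta$ is strictly quasiconvex on the feasible set (Theorem 15).
3. For all but countably many $\lambda$, the conclusion of [1, Theorem 10] holds for all initial data and all admissible schedules **if and only if every local minimizer is global** (Theorem 16).

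No constraint qualification, error bound, definability, or Lipschitz continuity of $\nabla\Theta$ is assumed. The third result covers objectives that are not even quasiconvex. Unlike some of [2–5], we do not treat unbounded feasible sets or nonsmooth $\Theta$.

The proofs rest on two facts about pseudoconvex-plus-convex sums: a Sard theorem at $C^1$ regularity (Proposition 6) and a dichotomy in the weight (Proposition 9). The energy estimate is adapted from [1]. The passage from a Sard property to stationarity follows the method of Benaïm, Hofbauer, and Sorin [12] and Davis et al. [13]. Describing a problem through its objective values is the classical outcome-space idea; see, for example, [14].

Section 2 collects preliminaries. Section 3 studies the stationary points of the problem. Section 4 analyzes the network, and Section 5 gives examples.

*Notations.* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $e=(1,\dots,1)^T$. $P_C$ is the projection onto a closed convex set $C$. For $U\subseteq\Omega$, $\operatorname{bd}U$ is the boundary of $U$ relative to $\Omega$. Balls are closed, and countable sets may be finite.

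## 2. Preliminaries

### 2.1. Pseudoconvex Functions

**Definition 1.** A $C^1$ function $\Theta$ is *pseudoconvex* on an open convex set $O$ if, for $x,y\in O$, the inequality $\langle\nabla\Theta(x),y-x\rangle\ge0$ implies $\Theta(y)\ge\Theta(x)$. It is *strictly quasiconvex* on a convex set $F$ if $\Theta(sx+(1-s)y)<\max\{\Theta(x),\Theta(y)\}$ for all distinct $x,y\in F$ and $s\in(0,1)$.

A pseudoconvex function has convex sublevel sets [15]. Hence, for $x,y\in O$,
$$\Theta(y)\le\Theta(x)\ \Longrightarrow\ \langle\nabla\Theta(x),y-x\rangle\le0, \tag{1}$$
and the second inequality is strict when the first is. Gaussians $-\exp(-\|x-a\|^2)$ and positive definite quadratics are both pseudoconvex and strictly quasiconvex.

Near a noncritical point, the gradient inequality of convex functions holds up to an error that is small relative to the difference of *values*.

**Lemma 2.** *Let $\Theta$ be pseudoconvex on $O$, let $x_0\in O$ with $\nabla\Theta(x_0)\ne0$, and let $\eta>0$. There is a ball $B\subset O$ centered at $x_0$ such that, for all $x,y\in B$,*
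$$\langle\nabla\Theta(x),y-x\rangle\le\Theta(y)-\Theta(x)+\eta|\Theta(y)-\Theta(x)|. \tag{2}$$

*Proof.* Choose $d$ with $\langle\nabla\Theta(x_0),d\rangle=1$, and let $\delta=\min\{1/2,\eta/4\}$. On some ball $B_1\subset O$ centered at $x_0$ we have $|\langle\nabla\Theta,d\rangle-1|\le\delta$. Write $\Delta=\Theta(y)-\Theta(x)$. Take a concentric ball $B$ so small that $y-sd\in B_1$ whenever $x,y\in B$ and $|s|\le2|\Delta|$.

By the intermediate value theorem, some such $s$ satisfies $\Theta(y-sd)=\Theta(x)$. By the mean value theorem, $\Delta=s\theta_1$ with $|\theta_1-1|\le\delta$. Let $\theta_2=\langle\nabla\Theta(x),d\rangle$. Applying (1) to $x$ and $y-sd$ gives
$$\langle\nabla\Theta(x),y-x\rangle\le s\theta_2=\Delta\,\theta_2/\theta_1 .$$
Since $|\theta_2/\theta_1-1|\le2\delta/(1-\delta)\le\eta$, (2) follows. □

### 2.2. Smoothing Approximation

**Definition 3.** A *smoothing* of a convex function $h:R^n\to R$ is a function $\tilde h\in C^1(R^n\times(0,\infty))$ that is convex in $x$, is nondecreasing in $\mu$, and satisfies
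$$h(x)\le\tilde h(x,\mu)\le h(x)+\kappa\mu$$
for some constant $\kappa\ge0$.

In [1], $\max\{0,s\}$ is replaced by $(s+\mu)^2/(4\mu)$ and $|s|$ by $s^2/(2\mu)+\mu/2$ when $|s|\le\mu$. The resulting approximations of $\gamma\|x\|_1+\sigma|e^Tx|$ and of $\sum_i\max\{0,g_i\}$, with $g_i$ convex and $C^1$, satisfy Definition 3.

### 2.3. Projection and Subgradient Evolution

For a nonempty closed convex set $\Omega$,
$$\langle v-P_\Omega(v),\,y-P_\Omega(v)\rangle\le0,\qquad v\in R^n,\ y\in\Omega. \tag{3}$$

**Lemma 4** (see [16, Theorem 3.6 and Lemma 3.3]). *Let $H$ be a proper lower semicontinuous convex function on $R^n$, let $v_0\in\operatorname{dom}H$, and let $q\in L^2(0,T;R^n)$. There is an absolutely continuous $v:[0,T]\to\operatorname{dom}H$ with $v(0)=v_0$, $\dot v\in L^2$, and $q-\dot v\in\partial H(v)$ almost everywhere. Moreover, $H\circ v$ is absolutely continuous, and $(H\circ v)'=\langle q-\dot v,\dot v\rangle$ almost everywhere.*

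## 3. The Optimization Problem and Its Stationary Points

### 3.1. General Model

For $\lambda>0$, consider
$$\text{minimize}\ \ f_\lambda(x):=\Theta(x)+\lambda h(x)\qquad\text{subject to}\ \ x\in F:=\{x\in\Omega:p(x)=0\}. \tag{4}$$
The following assumptions hold in the rest of Section 3 and in Section 4.

- **(A1)** $\Omega\subset R^n$ is compact and convex. The functions $h,p:R^n\to R$ are convex, $p\ge0$, and $F\neq\emptyset$.
- **(A2)** $\Theta\in C^1(R^n)$ is pseudoconvex on an open convex set containing $F$.

Problem (24) of [1] is the case where $\Omega$ is a box, $p=\sum_i\max\{0,g_i\}$, and $\lambda h=\gamma\|x\|_1+\sigma|e^Tx|$. Varying $\lambda$ moves $(\gamma,\sigma)$ along a ray.

Let $M_\lambda$ be the optimal set of (4). Define
$$\Gamma_\lambda(x,y)=\langle\nabla\Theta(x),y-x\rangle+\lambda\big(h(y)-h(x)\big).$$
The set of *stationary points* is the compact set
$$S_\lambda=\{x\in F:\Gamma_\lambda(x,y)\ge0\text{ for all }y\in F\}.$$
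By convexity of $h$,
$$f_\lambda(x+s(y-x))\le f_\lambda(x)+s\Gamma_\lambda(x,y)+o(s)\qquad(s\downarrow0). \tag{5}$$
Thus every local minimizer of (4) is stationary.

For $r\ge\min_F\Theta$, let
$$V(r)=\min\{h(y):y\in F,\ \Theta(y)\le r\},$$
and let $K(r)$ be the compact convex set on which this minimum is attained. Neither $V$ nor $K$ depends on $\lambda$.

**Lemma 5.** *Let $x\in S_\lambda$ and $r=\Theta(x)$.*

*(i) If $y\in F$ and $\Theta(y)\le r$, then $h(y)\ge h(x)$, with strict inequality if $\Theta(y)<r$. Thus $x$ is globally Pareto optimal for $(\Theta,h)$ on $F$, and $h(x)=V(r)$.*

*(ii) $\Theta=r$ on $K(r)$. If $\Theta$ is strictly quasiconvex on $F$, then $K(r)=\{x\}$.*

*(iii) If $\nabla\Theta(x)=0$, then $x\in M_\lambda$.*

*Proof.* Part (i) follows from $\Gamma_\lambda(x,y)\ge0$ and (1). Its strict form gives $\Theta=r$ on $K(r)$. A strictly quasiconvex function is not constant on any nondegenerate segment, which completes (ii). In (iii), $x$ minimizes $\Theta$ on $F$ by pseudoconvexity, and it minimizes $h$ on $F$ by stationarity. □

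### 3.2. Stationary Values

The critical values of a general $C^1$ function on $R^2$ can fill an interval [17]. This cannot happen in (4).

**Proposition 6.** *For every $\lambda>0$, the set $f_\lambda(S_\lambda)$ has Lebesgue measure zero.*

*Proof.* By Lemma 5(iii), the stationary points with $\nabla\Theta=0$ contribute at most one value. Fix $\eta>0$, and cover the other stationary points by countably many balls $B_j$ on which (2) holds.

Put $\Phi(r)=r+\lambda V(r)$ and $A_j=\Theta(S_\lambda\cap B_j)$. Each $A_j$ is compact, and $f_\lambda=\Phi\circ\Theta$ on $S_\lambda$ by Lemma 5(i). For $x,y\in S_\lambda\cap B_j$, (2) gives
$$0\le\Gamma_\lambda(x,y)\le f_\lambda(y)-f_\lambda(x)+\eta|\Theta(y)-\Theta(x)|.$$
Exchanging $x$ and $y$ shows that $\Phi$ is $\eta$-Lipschitz on $A_j$.

The sets $A_j'=A_j\setminus\bigcup_{i<j}A_i$ are disjoint Borel subsets of the bounded interval $\Theta(F)$. The remaining stationary values lie in $\bigcup_j\Phi(A'_j)$. The outer measure of this union is at most $\eta$ times the length of $\Theta(F)$. Let $\eta\downarrow0$. □

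### 3.3. Exceptional Weights

**Definition 7.** A weight $\lambda>0$ is *trapping* if at least one of the following holds.

- **(T1)** There are a closed set $U\subseteq\Omega$ disjoint from $M_\lambda$ and a point $\bar x\in F\cap U$ such that $f_\lambda(\bar x)<f_\lambda(y)$ for all $y\in F\cap\operatorname{bd}U$.
- **(T2)** There are $\bar x\in F\setminus M_\lambda$ and weights $0<\lambda_-<\lambda<\lambda_+$ such that $\bar x\in S_{\lambda_-}\cap S_{\lambda_+}$.

The set $\mathcal T$ of trapping weights is open. Indeed, with $U$, $\bar x$, and $\lambda_\pm$ fixed, the requirements on $\lambda$ are strict inequalities between continuous functions of $\lambda$. For example, $U\cap M_\lambda=\emptyset$ means $\min_{F\cap U}f_\lambda>\min_Ff_\lambda$.

**Lemma 8.** *(i) If $\lambda\in\mathcal T$, then (4) has a local minimizer that is not global.*

*(ii) Under (T2), there is a ball $B$ centered at $\bar x$ and disjoint from $M_\lambda$ such that $\Gamma_\lambda(y,\bar x)\le0$ for all $y\in F\cap B$.*

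*(iii) If $\Theta$ is strictly quasiconvex on $F$, then (T2) implies (T1).*

*Proof.* Under (T1), a minimizer of $f_\lambda$ on $F\cap U$ does not lie in $\operatorname{bd}U$. It is therefore a local minimizer of (4), and it is not in $M_\lambda$.

Assume (T2). Since $\Gamma_\lambda$ is affine in $\lambda$, we have $\bar x\in S_\lambda$. Then $\nabla\Theta(\bar x)\neq0$ by Lemma 5(iii). Choose $\eta\in(0,1)$ such that
$$\frac{\lambda}{\lambda_+}(1+\eta)\le1-\eta,\qquad\frac{\lambda}{\lambda_-}(1-\eta)\ge1+\eta .$$
Let $B$ be the ball given by Lemma 2 at $\bar x$, shrunk so that it misses $M_\lambda$.

For $y\in F\cap B$, write $\Delta=\Theta(y)-\Theta(\bar x)$ and $b=h(y)-h(\bar x)$. Stationarity and (2) give $\lambda_\pm b\ge-\Delta-\eta|\Delta|$. Using $\lambda_+$ when $\Delta\ge0$ and $\lambda_-$ when $\Delta<0$, we obtain
$$f_\lambda(y)-f_\lambda(\bar x)=\Delta+\lambda b\ge\eta|\Delta|. \tag{6}$$
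So $\bar x$ is a local minimizer, which completes (i).

Applying (2) with base point $y$ gives
$$\Gamma_\lambda(y,\bar x)\le-\Delta+\eta|\Delta|-\lambda b\le0,$$
which is (ii).

Finally, if $y\in F\cap B$ and $f_\lambda(y)=f_\lambda(\bar x)$, then (6) forces $\Delta=b=0$. Hence $y\in K(\Theta(\bar x))$. Under strict quasiconvexity, Lemma 5(ii) gives $y=\bar x$, so (T1) holds with $U=\Omega\cap B$. □

Define
$$\Lambda_1=\{\lambda>0:S_\lambda\ne M_\lambda,\ \lambda\notin\mathcal T\},$$
$$\Lambda_2=\{\lambda>0:r+\lambda V(r)\text{ is constant on some nondegenerate interval}\}.$$
Both sets depend only on $\Theta$, $h$, and $F$.

**Proposition 9.** *$\Lambda_1$ and $\Lambda_2$ are countable. In particular, for all but countably many $\lambda$, either every stationary point is optimal or $\lambda$ is trapping.*

*Proof.* For $\lambda\in\Lambda_2$, choose distinct rationals $r,r'$ in the corresponding interval. The equation $r+\lambda V(r)=r'+\lambda V(r')$ determines $\lambda$. Hence $\Lambda_2$ is countable.

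The function $\lambda\mapsto\min_Ff_\lambda$ is concave, and $h(y)$ is a supergradient of it at $\lambda$ for every $y\in M_\lambda$. So, outside a countable set of weights, $h$ is constant on $M_\lambda$, and therefore so is $\Theta$.

Fix such a weight $\lambda$, with $\Theta=r^*$ on $M_\lambda$. Suppose that $x\in S_\lambda\setminus M_\lambda$, and put $r=\Theta(x)$. By Lemma 5(i), $r\ne r^*$. We show that $\lambda$ is an endpoint of an open interval contained in $\mathcal T$.

*Case 1: $r<r^*$.* Let $U=\{y\in\Omega:\Theta(y)\le r\}$. Since $U\cap M_\lambda=\emptyset$, there is an interval $J=(\lambda-\delta,\lambda)\subset(0,\infty)$ such that $U\cap M_\nu=\emptyset$ for all $\nu\in J$.

If $x\in S_{\nu_0}$ for some $\nu_0\in J$, then every weight between $\nu_0$ and $\lambda$ satisfies (T2).

Otherwise, for each $\nu\in J$ there is $y\in F$ with
$$\Gamma_\nu(x,y)<0\le\Gamma_\lambda(x,y). \tag{7}$$
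Subtracting gives $h(y)>h(x)$, and then the first inequality gives $\langle\nabla\Theta(x),y-x\rangle<0$. For small $s>0$, the point $\bar x=x+s(y-x)$ lies in $F\cap U$, and $f_\nu(\bar x)<f_\nu(x)$ by (5). On $F\cap\operatorname{bd}U$ we have $\Theta=r$, so $f_\nu\ge f_\nu(x)$ there by Lemma 5(i). Thus every $\nu\in J$ satisfies (T1).

*Case 2: $r>r^*$.* Take $U=\{y\in\Omega:\Theta(y)\ge r\}$ and $J=(\lambda,\lambda+\delta)$. Now (7) gives $h(y)<h(x)$, and its second inequality gives $\langle\nabla\Theta(x),y-x\rangle>0$. So again $\bar x\in F\cap U$ for small $s>0$. The rest of Case 1 is unchanged.

If in addition $\lambda\notin\mathcal T$, then $\lambda$ is an endpoint of a component of the open set $\mathcal T$. There are only countably many such endpoints. □

## 4. Main Results

### 4.1. The Neural Network

Fix smoothings $\tilde p$ and $\tilde h$ of $p$ and $h$, with a common constant $\kappa$. The network of [1] is
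$$\dot x=-x+P_\Omega\Big[x-\nabla_x\tilde p(x,\mu(t))-\varepsilon(t)\big(\nabla\Theta(x)+\lambda\nabla_x\tilde h(x,\mu(t))\big)\Big]. \tag{8}$$

**Definition 10.** A *schedule* $(\varepsilon,\mu)$ is *admissible* if both functions are positive, nonincreasing, and $C^1$ on $[0,\infty)$, and
$$\varepsilon(t)\to0,\qquad\int_0^\infty\varepsilon(t)\,dt=\infty,\qquad\mu(t)/\varepsilon(t)\to0 .$$

The schedule $\varepsilon=1/(1+t)$, $\mu=e^{-t}$ of [1] is admissible.

A *solution* may start at any time $t_0\ge0$ from any point of $\Omega$. The right side of (8) is continuous, so $C^1$ solutions exist locally. As in [1, Proposition 6], the formula
$$x(t)=e^{t_0-t}x(t_0)+\int_{t_0}^te^{s-t}P_\Omega[\cdots]\,ds$$
shows that they stay in $\Omega$ and extend to $[t_0,\infty)$. Uniqueness is not needed.

### 4.2. Theoretical Analysis

Fix $\lambda>0$, and drop it from the subscripts of $f$, $\Gamma$, $S$, and $M$. In Lemmas 11–13 an admissible schedule is also fixed. Along a solution, put
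$$E(t)=\tilde p(x,\mu)+\varepsilon\Big(\Theta(x)+\lambda\tilde h(x,\mu)-\min_\Omega f\Big),\qquad\beta(t)=\kappa\mu(1+\lambda\varepsilon).$$
Then $\beta/\varepsilon\to0$. Also,
$$0\le E(t)-p(x(t))\to0\quad\text{as }t\to\infty,\text{ uniformly over all solutions}. \tag{9}$$

**Lemma 11.** *Along every solution, $E$ is nonincreasing and tends to $0$. For every $y\in F$,*
$$\frac d{dt}\Big[E+\frac12\|x-y\|^2\Big]\le-p(x)+\varepsilon\Gamma(x,y)+\beta. \tag{10}$$

*Proof.* Let $w=\nabla_x\tilde p+\varepsilon(\nabla\Theta+\lambda\nabla_x\tilde h)$. The monotonicity of the schedule and of the smoothings gives $\dot E\le\langle w,\dot x\rangle$. Since $x+\dot x=P_\Omega[x-w]$, (3) yields
$$\langle w,\dot x\rangle+\|\dot x\|^2+\langle\dot x,x-y\rangle\le\langle w,y-x\rangle,\qquad y\in\Omega.$$
Taking $y=x$ gives $\dot E\le0$.

For $y\in F$, convexity and Definition 3 give
$$\langle\nabla_x\tilde p,y-x\rangle\le\kappa\mu-p(x),\qquad\langle\nabla_x\tilde h,y-x\rangle\le h(y)-h(x)+\kappa\mu .$$
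This proves (10).

Let $E_\infty=\lim E(t)\ge0$. By (9), the right side of (10) tends to $-E_\infty$. The bracket in (10) is nonnegative, so $E_\infty=0$. □

Next we identify the limit dynamics in the slow time $\int\varepsilon$. The statement allows a different solution for each index, which will be needed for the necessity part of Theorem 16.

**Lemma 12.** *Let $x^j$ be solutions with energies $E_j$, and let $t_j\to\infty$ satisfy $E_j(t_j)\to0$. Define $X_j:[0,\infty)\to\Omega$ by*
$$X_j\Big(\int_{t_j}^t\varepsilon\Big)=x^j(t).$$
*A subsequence of $(X_j)$ converges locally uniformly to a curve $u:[0,\infty)\to F$. The function $f\circ u$ is nonincreasing, and if it is constant, then $u(0)\in S$.*

*Proof.* Put $\delta_j=E_j(t_j)+\sup_{t\ge t_j}\beta(t)/\varepsilon(t)$, so that $\delta_j\to0$. Since $p(X_j)\le\delta_j$ and $\Omega$ is compact,
$$d_j:=\sup_{\tau\ge0}\operatorname{dist}(X_j(\tau),F)\to0 .$$
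Integrating (10), we get for $0\le a\le b$ and $y\in F$
$$\tfrac12\|X_j(b)-y\|^2-\tfrac12\|X_j(a)-y\|^2\le\int_a^b\Gamma(X_j(\tau),y)\,d\tau+\delta_j(1+b-a). \tag{11}$$
Let $C$ bound $|\Gamma|$ on $\Omega\times\Omega$. Taking $y=P_F(X_j(a))$ gives
$$\|X_j(b)-X_j(a)\|\le d_j+\big(d_j^2+2C(b-a)+2\delta_j(1+b-a)\big)^{1/2}.$$
Each $X_j$ is continuous, so the sequence is equicontinuous on bounded intervals. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a continuous curve $u$ with values in $F$.

Put $q=-\nabla\Theta\circ u$. Passing to the limit in (11) shows that $z=u$ satisfies, for all $y\in F$,
$$\tfrac12\|z(b)-y\|^2-\tfrac12\|z(a)-y\|^2\le\int_a^b\big[\langle q,z-y\rangle+\lambda h(y)-\lambda h(z)\big]\,d\tau. \tag{12}$$

Fix $T>0$. Apply Lemma 4 with this $q$, with $v_0=u(0)$, and with $H=\lambda h$ on $F$ and $H=+\infty$ elsewhere. By the subgradient inequality, the resulting curve $z=v$ also satisfies (12).

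We compare $u$ and $v$ by the standard doubling of variables for integral solutions. Add (12) for $u$ with $y=v(b)$ to (12) for $v$ with $y=u(a)$. The left side becomes
$$\tfrac12\|u(b)-v(b)\|^2-\tfrac12\|u(a)-v(a)\|^2,$$
and the integrand becomes
$$\langle q,\,u-u(a)+v-v(b)\rangle+\lambda\big[h(u(a))-h(u)+h(v(b))-h(v)\big].$$
This integrand tends to $0$ uniformly in $[0,T]$ as $b-a\to0$. Summing over partitions whose mesh tends to zero gives $u=v$ on $[0,T]$.

By Lemma 4, $f\circ u$ is absolutely continuous, and almost everywhere
$$(f\circ u)'=\langle-q,\dot u\rangle+\langle q-\dot u,\dot u\rangle=-\|\dot u\|^2 .$$
So $f\circ u$ is nonincreasing. If it is constant, then $u$ is constant, and (12) gives $\Gamma(u(0),y)\ge0$ for all $y\in F$. □

**Lemma 13.** *Let $c\notin f(S)$ and $c'>c$. There is $\delta>0$ with the following property. If a solution satisfies $E(t_1)\le\delta$ and $f(x(t_1))\le c$ at some time $t_1\ge1/\delta$, then $f(x(t))<c'$ for all $t\ge t_1$.*

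*Proof.* Suppose the property fails for $\delta=1/j$ for every $j$, with a solution $x^j$ and a time $t_{1,j}\ge j$. Let $t_j'$ be the first time after $t_{1,j}$ at which $f(x^j)=c'$. Let $t_j$ be the last time in $[t_{1,j},t_j']$ at which $f(x^j)=c$. Then $t_j\to\infty$, $E_j(t_j)\to0$, and $f(x^j)\ge c$ on $[t_j,t_j']$.

Pass to a subsequence along which the conclusion of Lemma 12 holds and $\int_{t_j}^{t'_j}\varepsilon\to T\in[0,\infty]$. The limit curve has $f(u(0))=c$.

If $T<\infty$, then $f(u(T))=c'>c$, contrary to the monotonicity of $f\circ u$. If $T=\infty$, then $f\circ u\ge c$, so $f\circ u$ is constant. Hence $u(0)\in S$, contrary to $c\notin f(S)$. □

The first theorem holds for every weight.

**Theorem 14.** *Assume (A1) and (A2), let $\lambda>0$, and let the schedule be admissible. For every solution of (8), $f(x(t))$ converges and $\operatorname{dist}(x(t),S)\to0$. Every accumulation point $\bar x$ is a global solution of both*
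$$\min\{\Theta(y):y\in F,\ h(y)\le h(\bar x)\}\quad\text{and}\quad\min\{h(y):y\in F,\ \Theta(y)\le\Theta(\bar x)\}.$$
*If $S=M$, and in particular if $f$ is pseudoconvex on $F$, then $\operatorname{dist}(x(t),M)\to0$.*

For the nonsmooth function $f$, pseudoconvexity on $F$ has the meaning of [1, Definition 2]: if $x,y\in F$ and $\langle\xi,y-x\rangle\ge0$ for some $\xi\in\nabla\Theta(x)+\lambda\partial h(x)$, then $f(y)\ge f(x)$.

*Proof.* Suppose that $\liminf f(x(t))<\limsup f(x(t))$. By Proposition 6, there are $c<c'$ strictly between these limits with $c\notin f(S)$. Since $E(t)\to0$, this contradicts Lemma 13. So $f(x(t))$ converges.

Let $x(t_j)\to\bar x$ with $t_j\to\infty$. Lemma 12 gives a curve $u$ with $u(0)=\bar x$. The function $f\circ u$ is constant because $f(x(t))$ converges. Thus $\bar x\in S$, and compactness gives $\operatorname{dist}(x(t),S)\to0$. The two optimality properties are Lemma 5(i).

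Finally, a point $x\in S$ minimizes the finite convex function $\Gamma(x,\cdot)$ on $F$. Hence some $\xi\in\nabla\Theta(x)+\lambda\partial h(x)$ satisfies $\langle\xi,y-x\rangle\ge0$ for all $y\in F$. If $f$ is pseudoconvex on $F$, it follows that $x\in M$. □

The next theorem allows nonglobal local minimizers.

**Theorem 15.** *Assume (A1) and (A2), let $\lambda$ lie outside the countable set $\Lambda_2$, and let the schedule be admissible. For every solution of (8), there is $r$ such that*
$$\Theta(x(t))\to r,\qquad h(x(t))\to V(r),\qquad\operatorname{dist}(x(t),K(r))\to0 .$$
*If $\Theta$ is strictly quasiconvex on $F$, then $x(t)$ converges to a single point.*

*Proof.* The set $L$ of accumulation points of a bounded continuous curve is compact and connected. By Theorem 14, $L\subseteq S$ and $f$ is constant on $L$. By Lemma 5(i), the function $r+\lambda V(r)$ is then constant on the interval $\Theta(L)$.

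Since $\lambda\notin\Lambda_2$, this interval is a single point $r$. Hence $L\subseteq K(r)$, which gives the three limits. The last assertion follows from Lemma 5(ii). □

We can now characterize global optimality.

**Theorem 16.** *Assume (A1) and (A2), and let $\lambda$ lie outside the countable set $\Lambda_1$. The following are equivalent.*

*(a) For every admissible schedule, every solution of (8), from any initial time and any initial state in $\Omega$, satisfies $\operatorname{dist}(x(t),M)\to0$.*

*(b) Every local minimizer of (4) is global.*

*(c) Every stationary point of (4) is a global minimizer.*

*If $\Theta$ is strictly quasiconvex on $F$, the equivalence remains true when (a) is required for just one fixed admissible schedule, for instance that of [1].*

*Proof.* Condition (c) implies (a) by Theorem 14, and it implies (b) by (5).

Suppose that (c) fails. Since $\lambda\notin\Lambda_1$, the weight $\lambda$ is trapping, and (b) fails by Lemma 8(i). It remains to show that (a) fails.

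*Case 1: (T1) holds.* Take any admissible schedule. By Proposition 6, choose $c\notin f(S)$ and $c'$ with
$$f(\bar x)<c<c'<\inf_{F\cap\operatorname{bd}U}f .$$
Let $\delta$ be given by Lemma 13. By compactness, we may decrease $\delta$ so that $f(y)>c'$ whenever $y\in\operatorname{bd}U$ and $p(y)\le\delta$.

Start a solution from $\bar x$ at a time $t_0\ge1/\delta$ so large that $E(t_0)\le\delta$. This is possible by (9), because $p(\bar x)=0$. Lemmas 11 and 13 give $p(x(t))\le\delta$ and $f(x(t))<c'$ for all $t\ge t_0$. The solution therefore never meets $\operatorname{bd}U$, and it stays in $U$. The compact set $U$ has positive distance from $M$, so (a) fails.

*Case 2: (T2) holds.* Let $B$ be the ball of Lemma 8(ii), with radius $\rho$. For $s>0$, define
$$\omega(s)=\max_{y\in\Omega\cap B}\big[\Gamma(y,\bar x)-p(y)/s\big].$$
This function is nondecreasing, and taking $y=\bar x$ shows that it is nonnegative. Its maximizers therefore satisfy $p(y)=O(s)$. As $s\downarrow0$ they accumulate in $F\cap B$, where $\Gamma(\cdot,\bar x)\le0$. Hence $\omega(s)\to0$.

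Choose a nonincreasing $C^1$ function $\alpha:[0,\infty)\to(0,1]$ that tends to $0$ and satisfies $\omega(\alpha(\tau))\le e^{-\tau}$. Solve $\dot\tau=\alpha(\tau)$ with $\tau(0)=0$. Then $\tau(t)\to\infty$. Set
$$\varepsilon(t)=\alpha(\tau(t)),\qquad\mu(t)=e^{-t}\varepsilon(t).$$
This schedule is admissible, $\int_0^\infty\varepsilon\,\omega(\varepsilon)\,dt\le1$, and $\int_0^\infty\beta\,dt<\infty$.

Start a solution from $\bar x$ at time $t_0$. As long as it remains in $B$, (10) gives
$$\tfrac12\|x(t)-\bar x\|^2\le E(t_0)+\int_{t_0}^\infty\big(\varepsilon\,\omega(\varepsilon)+\beta\big)\,ds .$$
For large $t_0$, the right side is less than $\rho^2/2$. The solution then never leaves $B$, which is disjoint from $M$. So (a) fails.

If $\Theta$ is strictly quasiconvex on $F$, Lemma 8(iii) reduces Case 2 to Case 1. Case 1 applies to every admissible schedule, which proves the last assertion. □

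## 5. Examples

The following examples are analytic. The first shows that [1, Theorem 10] needs an additional hypothesis.

**Example 17.** In problem (24) of [1], take $\Omega=[1,4]$, $\gamma=1$, $\sigma=0$, no inequality constraints, and
$$\Theta(x)=-4\exp(-(x-4)^2).$$
Use the smoothing and the schedule of [1]. Since $\mu(t)\le1\le x$, the smoothing does not alter $|x|$ on $\Omega$. On $[1,2]$,
$$f'(x)=1-8(4-x)e^{-(4-x)^2}\ge1-16e^{-4}>0 .$$
Every solution starting in $[1,2]$ is therefore nonincreasing and stays there. On this interval $f\ge1-4e^{-9}>0=f(4)$, so none of these solutions approaches the optimal set.

The second example is covered by our results but not by theorems that require a pseudoconvex objective.

**Example 18.** Let $F=\Omega=[-R,R]^2$ with $R\ge1$, and let
$$h(x)=\|x\|_1,\qquad\Theta(x)=-\exp(-\|x-a\|^2),\qquad\|a\|^2\le1/2 .$$
A point $x$ is stationary exactly when it minimizes $\|y-a\|^2+\nu\|y\|_1$ with $\nu=\lambda\exp(\|x-a\|^2)$. That minimizer is the soft threshold of $a$ at level $\nu/2$. So stationary points correspond to roots of
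$$\ln\nu-\sum_i\min\{\nu/2,|a_i|\}^2=\ln\lambda .$$
Away from its breakpoints, the left side has derivative $1/\nu-k\nu/2$, where $k$ is the number of indices with $|a_i|>\nu/2$. Since $k\nu^2<2$, this derivative is positive. There is therefore exactly one stationary point. By Theorem 14, every solution converges to the global minimizer, for every $\lambda>0$.

Nevertheless, for fixed $\lambda$ and large $R$, $f_\lambda$ is not quasiconvex. At $x=a+(s,1)$, a unit vector $v\perp\nabla f_\lambda(x)$ approaches $\pm(1,-1)/\sqrt2$ as $s\to\infty$. For large $s$,
$$v^T\nabla^2f_\lambda(x)v=e^{-\|x-a\|^2}\big(2-4\langle x-a,v\rangle^2\big)<0 .$$
So $f_\lambda$ has a strict local maximum along a line.

The last two examples concern the hypotheses of Theorems 15 and 16.

**Example 19.** (i) The exceptional set cannot be dropped from Theorem 16. Take $F=\Omega=[1,3]$, $h=|x|$, $\lambda=1$, and $\Theta(x)=-x+(x-2)^3/6$, which has negative derivative near $F$. Then $f=(x-2)^3/6$ on $F$, and its only local minimizer is the global minimizer $1$. However, $x(t)\equiv2$ solves the network of [1].

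(ii) Pseudoconvexity of $\Theta$ cannot be dropped either. Take $F=\Omega=[-2,2]^2$, $\tilde p=p=0$, $\tilde h=h=x_1$, and $\Theta=(\|x\|^2-1)^2$, and let $0<\lambda<1$. There is no local minimizer on the boundary of the box, because $\langle\nabla f_\lambda(x),x\rangle>0$ there. The interior critical points satisfy $x_2=0$ and $4x_1(x_1^2-1)+\lambda=0$.

One root has $x_1<-1$ and gives the global minimizer. The other two lie in $(0,1)$, where $\partial^2f_\lambda/\partial x_2^2<0$. These two points are equilibria of (8) but are not local minimizers. So (b) holds and (a) fails on a whole interval of weights.

**Example 20.** The exceptional set cannot be dropped from Theorem 15. Let $\Omega=[-1,1]^2$, $\tilde p=p=x_2^2$, $\tilde h=h=-x_1$, and $\lambda=1$. Put
$$\Theta(x)=x_1+x_2+x_2^2+x_1\chi(x_2),\qquad\chi(s)=s^3\sin\ln|s|,\quad\chi(0)=0 .$$
Then $\Theta$ is $C^2$. On $F=[-1,1]\times\{0\}$ we have $\nabla\Theta=(1,1)$ and $\nabla^2\Theta=\operatorname{diag}(0,2)$.

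On a convex neighborhood of $F$, the Hessian is therefore positive on the nonzero directions orthogonal to the gradient. Every critical point of the restriction of $\Theta$ to a line is then a strict local minimum. So $\Theta$ is pseudoconvex and strictly quasiconvex on that neighborhood.

Take $\varepsilon=(1+t)^{-1/5}$ and $\mu=e^{-t}$. By Lemma 11, $x_2\to0$, so eventually
$$\dot x_2=-2x_2-\varepsilon(1+o(1)).$$
Since $\dot\varepsilon/\varepsilon\to0$, this gives $x_2/\varepsilon\to-1/2$. Consequently,
$$\dot x_1=-x_1+P_{[-1,1]}\Big[x_1+\tfrac18\varepsilon^4\big(\sin\ln(\varepsilon/2)+o(1)\big)\Big].$$
The sine is at least $1/2$ on intervals of the form $1+t\in[T_j,e^{10\pi/3}T_j]$ with $T_j\to\infty$. The integrals of $\varepsilon^4$ over these intervals tend to infinity.

If $x_1$ had a limit less than $1$, then $\dot x_1\ge\varepsilon^4/32$ on these intervals for large $j$. This is impossible, because $x_1$ is bounded. The intervals on which the sine is at most $-1/2$ exclude a limit greater than $-1$ in the same way. Hence no solution converges, and neither does $\Theta(x(t))$.
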